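# Large Sparse Covariance Matrix Estimation for Highly Correlated Variables: The Price of the Condition Number

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how the number of samples needed to estimate a sparse covariance matrix grows with the strength of the correlations. Highly correlated variables have a large condition number $\kappa$, which the existing oracle theory treats as a constant. We require the variance of every linear combination of the $d$ variables to be estimated within a factor $1\pm\varepsilon$. Unless the sparsity pattern consists of disjoint full blocks, the least squares oracle can then need of order $\kappa^2$ samples. We propose a multistage reweighted estimator that needs, up to a logarithmic factor, $k\kappa/\varepsilon^2$ samples for any pattern with $k$ entries per row, and $b\sqrt{\kappa}/\varepsilon^2$ samples for a band of width $b$. We prove matching lower bounds for both rates. The estimator also attains the oracle rate in the relative Frobenius norm, with a constant free of $\kappa$. Under a minimum signal strength condition, the pattern need not be known. When the pattern is unknown and this condition is dropped, the optimal sample size in high dimensions is of order $k^2\kappa^2\log d/\varepsilon^2$.**

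***Index Terms*—Covariance matrix estimation, condition number, relative error, oracle rate, generalized least squares, minimax lower bound.**

## I. Introduction

Discriminant analysis, beamforming and portfolio selection all start from an estimated covariance matrix. When the dimension $d$ exceeds the sample size $n$, a useful estimate must exploit structure, and the most studied structure is sparsity. Banding [1] and thresholding [2] are the standard methods, and thresholding is minimax optimal in the spectral norm [3]. When the zero pattern is known, one can simply mask the sample covariance matrix [4], [5]. Penalized least squares with an eigenvalue constraint gives positive definite estimates [6], and nonconvex penalties remove the bias of the $\ell_1$ penalty [7]. Block diagonal matrices with unknown blocks are treated in [8], [9].

Zou and Zhao [10] studied groups of highly correlated variables. They combine a nonconvex penalty, a trace penalty and a spectral constraint. For a sparse matrix with $s$ sufficiently large nonzero entries, they obtain the oracle rate $\sqrt{s/n}$ in the Frobenius norm. Their analysis assumes that the eigenvalues are bounded away from zero and infinity. High correlation, however, means a large condition number $\kappa$. The applications above invert the estimate, so they need the small eigenvalues to be accurate on their own scale. This calls for a relative loss, as used for spiked models in [11].

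In this paper, we ask what the oracle rate is when $\kappa$ is large. Converting the bounds of [1], [2], [4], [5] to relative error gives a sample size proportional to $\kappa^2$ in every case. In fixed dimension, generalized least squares and maximum likelihood are asymptotically efficient for a known pattern [12], [13], but the finite-sample theory in [14] requires $n$ of order $d$. For sparse *precision* matrices, the graph can be learned without condition number bounds [15], [16]. To our knowledge, the optimal dependence on $\kappa$ for sparse covariance matrices has not been determined.

We show that the optimal sample size grows like $\kappa^{1/2}$ for a band, like $\kappa$ for a general known pattern, and like $\kappa^2$ for an unknown pattern. The minimum signal strength condition of [10] lowers the last exponent from two to one. Least squares cannot realize this gain, even when it is given the pattern. We attain it with a sequence of reweighted least squares problems. The analysis rests on a computable index $\nu(\Sigma)$, which governs the local minimax risk for every pattern, and on a localization inequality that bounds this index.

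## II. Problem Formulation

Let $x_1,\dots,x_n$ be i.i.d. copies of a zero-mean vector $x\in\mathbb R^d$ with covariance $\Sigma^*$, and let $S$ be their sample covariance matrix (SCM).

A *pattern* is a symmetric set $\mathcal S\subseteq\{1,\dots,d\}^2$ that contains the diagonal. We also view it as a graph. Let $s=|\mathcal S|$, let $k$ be the largest number of entries of $\mathcal S$ in a row, and let $\mathcal V$ be the space of symmetric matrices supported on $\mathcal S$. Its dimension is $D=(s+d)/2$. The *band of width $b$* is the pattern $\{(i,j):|i-j|\le b\}$. As in [10], prior spectral information is described by
$$\mathcal E=\{\Sigma:\ \alpha I\preceq\Sigma\preceq\beta I\}.$$
We take $\alpha>0$ and write $\kappa=\beta/\alpha$.

We use $\|\cdot\|$ for the Euclidean and spectral norms, and $c,C$ for positive absolute constants. For $\Sigma,W\succ0$, define
$$\mathcal L(\widehat\Sigma,\Sigma)=\|\Sigma^{-1/2}(\widehat\Sigma-\Sigma)\Sigma^{-1/2}\|,\qquad \|E\|_W=\|W^{-1/2}EW^{-1/2}\|_F .$$
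Thus $\mathcal L\le\varepsilon$ means $(1-\varepsilon)\Sigma\preceq\widehat\Sigma\preceq(1+\varepsilon)\Sigma$. This loss is invariant under invertible linear changes of the variables.

The estimator of [10] targets the problem
$$\underset{\Sigma\in\mathcal E}{\text{minimize}}\quad \tfrac12\|\Sigma-S\|_F^2+\tau\,\mathrm{tr}(\Sigma)+\sum_{i\ne j}p_\lambda(|\Sigma_{ij}|),\tag{1}$$
where $p_\lambda$ is a nonconvex penalty. Its benchmark is the *least squares oracle* $\Sigma^{\rm LS}$, which minimizes the first two terms over $\mathcal V\cap\mathcal E$.

We propose to learn both the metric and the spectral constraint from the data:
$$\underset{\Sigma\in\mathcal V\cap\mathcal E}{\text{minimize}}\quad\tfrac12\|\Sigma-S'\|_W^2\qquad\text{subject to}\quad(1-\varepsilon)W\preceq\Sigma\preceq(1+\varepsilon)W.\tag{2}$$
Here $W$ is a pilot estimate, and $S'$ is the SCM of the samples not used for $W$. The difficulty is to construct a pilot with small relative error when $n\ll d$.

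## III. Optimization Algorithm

### A. The Variance Index

For $W\succ0$, let $\mathcal V_W=\{W^{-1/2}EW^{-1/2}:E\in\mathcal V\}$. Let $A_1,\dots,A_D$ be a Frobenius-orthonormal basis of $\mathcal V_W$, and let $\Pi_W$ be the orthogonal projection onto this space. Define
$$\nu(W)=\Big\|\sum_{r=1}^DA_r^2\Big\|=\max_{\|v\|=1}\sum_{r=1}^D\|A_rv\|^2.\tag{3}$$
The sum does not depend on the basis. Taking the trace shows that $\nu(W)\ge D/d\ge1$.

### B. The Multistage Reweighting Algorithm

We estimate $\Sigma^*+\tau_tI$ along a decreasing sequence $\tau_t$, and each estimate supplies the weight for the next stage. Reweighting goes back to Anderson [12]. Gradual preconditioning of this kind is used in spectral sparsification [17] and private estimation [18]. Within a stage, we average with the truncated mean of Minsker [19], which applies
$$\psi(z)=\mathrm{sign}(z)\log(1+|z|+z^2/2)$$
to the eigenvalues of each summand.

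Fix $\varepsilon\in(0,1/3]$ and $\delta\in(0,1/2]$, and let $\gamma$ be the constant in Assumption 2 below. Put
$$T=\lceil\log_2\kappa\rceil,\qquad \ell=\log\frac{2d(T+1)}{\delta}.$$
Set $(\tau_t,\varepsilon_t)=(2^{-t}\beta,\,1/3)$ for $0\le t\le T$, and $(\tau_{T+1},\varepsilon_{T+1})=(0,\varepsilon)$.

> **Algorithm 1: Multistage Reweighted Least Squares**
>
> **Input:** the samples, $\mathcal S,\alpha,\beta,\gamma,\varepsilon,\delta$.
>
> **Initialize** $W_0=\frac32\beta I$.
>
> **for** $t=1,\dots,T+1$ **do**
> 1. Set $W=W_{t-1}$, $\ \theta=\varepsilon_t/(12\gamma\nu(W))$ and $n_t=\lceil96\gamma\ell\,\nu(W)/\varepsilon_t^2\rceil$.
> 2. For the next $n_t$ unused samples, form $Y_i=\Pi_W(W^{-1/2}x_ix_i^\top W^{-1/2})$.
> 3. Set $W_t=W^{1/2}\big[\frac1{n_t\theta}\sum_i\psi(\theta Y_i)\big]W^{1/2}+\tau_tI$.
>
> **end**
>
> **Output:** the solution $\widehat\Sigma$ of (2) with $W=W_{T+1}$.

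If the samples run out, some $W_t$ is not positive definite, or (2) is infeasible, the algorithm returns $\alpha I$. Each stage consists of linear algebra on matrices of polynomial size, and (2) is a convex quadratic semidefinite program.

## IV. Main Theory

We first state the assumptions, then the upper bounds, and then the lower bounds. All proofs are in the Appendix.

### A. Assumptions

**Assumption 1.** *The true covariance matrix satisfies $\Sigma^*\in\mathcal V\cap\mathcal E$.*

There is no restriction on $\kappa$.

**Assumption 2.** *For some $\gamma\ge2$ and every symmetric $B$,*
$$\mathrm{Var}(x^\top Bx)\le\gamma\|(\Sigma^*)^{1/2}B(\Sigma^*)^{1/2}\|_F^2.$$

This holds when $x=(\Sigma^*)^{1/2}z$ and the coordinates of $z$ are independent and standardized, with fourth moments at most $\gamma+1$. For Gaussian data, $\gamma=2$.

For Gaussian data and $n\ge\ell$, Bernstein's inequality and a union bound give an absolute constant $C_1$ such that
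$$\mathbb P(\|S-\Sigma^*\|_{\max}\le\lambda)\ge1-\delta,\qquad\lambda=C_1\beta\sqrt{\ell/n}.\tag{4}$$

**Assumption 3.** *The data are Gaussian, and $\min_{(i,j)\in\mathcal S}|\Sigma^*_{ij}|>2\lambda$.*

This is the counterpart of the minimum signal strength condition in [10]. We use it only to recover an unknown pattern.

### B. Statistical Analysis

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold. For a sufficiently large absolute constant $C_0$, let*
$$n_\varepsilon=C_0\gamma\ell\Big(\frac{\nu(\Sigma^*)}{\varepsilon^2}+\sum_{t=1}^T\nu(\Sigma^*+\tau_tI)\Big).$$
*If $n>n_\varepsilon$, then there is an event $\mathcal G$ of probability at least $1-\delta$ on which $\mathcal L(\widehat\Sigma,\Sigma^*)\le3\varepsilon$. Moreover,*
$$\mathbb E\big[\|\widehat\Sigma-\Sigma^*\|_{\Sigma^*}^2\mathbf 1_{\mathcal G}\big]\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\frac{\gamma(s+d)}{2(n-n_\varepsilon)}.\tag{5}$$

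For Gaussian data, the Cramér–Rao bound for this squared loss is $(s+d)/n$. The bound (5) matches it, including the constant, when $\varepsilon\to0$ and $n_\varepsilon/n\to0$. Since $\|E\|_F\le\beta\|E\|_{\Sigma^*}$, it also gives the rate $\sqrt{s/n}$ of [10].

The next theorem is the key structural result. We write $\mathrm{cond}(W)$ for the condition number of $W$.

**Theorem 5.** *Let $W\in\mathcal V$ be positive definite.*

*(a) For every pattern, $\nu(W)\le k\,\mathrm{cond}(W)$.*

*(b) For the band of width $b\ge1$, $\nu(W)\le90\,b\sqrt{\mathrm{cond}(W)}$.*

*(c) For every pattern, $\sup_W\nu(W)=(g+1)/2$, where $g$ is the size of the largest connected component.*

The value $(g+1)/2$ is the index of an unstructured $g\times g$ matrix. Thus, when correlations may be arbitrarily strong, zeros inside a connected component do not reduce the worst-case index. Only the division into groups does.

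**Corollary 6.** *Suppose that Assumptions 1 and 2 hold, and that*
$$n\ge C\gamma\,\frac{k\kappa\,\ell}{\varepsilon^2},\qquad\text{or, for the band of width }b\ge1,\qquad n\ge C\gamma\,\frac{b\sqrt\kappa\,\ell}{\varepsilon^2}.$$
*Then $\mathcal L(\widehat\Sigma,\Sigma^*)\le3\varepsilon$ on an event $\mathcal G$ of probability at least $1-\delta$, and*
$$\mathbb E\big[\|\widehat\Sigma-\Sigma^*\|_{\Sigma^*}^2\mathbf 1_{\mathcal G}\big]\le8\gamma s/n.$$
*Under Assumption 3, the same holds with probability at least $1-2\delta$ when Algorithm 1 uses the estimated pattern $\{(i,j):i=j\text{ or }|S_{ij}|>\lambda\}$.*

For $\delta=1/d$ and $\kappa\le2^d$, the factor $\ell$ is of order $\log d$.

### C. Lower Bounds

In this subsection the data are Gaussian, and $\kappa_0$ is an absolute constant. We call an error level $\eta$ *unavoidable* on a class if, for every estimator, some $\Sigma^*$ in the class satisfies $\mathbb P(\mathcal L(\widehat\Sigma,\Sigma^*)\ge\eta)\ge1/8$.

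**Theorem 7.** *(a) Fix any pattern and any positive definite $\Sigma_0\in\mathcal V$. If $n\ge\nu(\Sigma_0)\log(16d)$, then the error $\frac1{24}\sqrt{\nu(\Sigma_0)/n}$ is unavoidable on*
$$\{\Sigma\in\mathcal V:\ \tfrac12\Sigma_0\preceq\Sigma\preceq\tfrac32\Sigma_0\}.$$

*(b) Let $k\ge5$, $\kappa\ge\kappa_0$ and $d\ge k\kappa$. For some pattern with at most $k$ entries per row, the error $c\min\{1,\sqrt{k\kappa/n}\}$ is unavoidable on $\mathcal V\cap\mathcal E$. This remains true if all entries on the pattern must have modulus at least $c\beta/\sqrt k$.*

*(c) Let $b\ge2$, $\kappa\ge\kappa_0$ and $d\ge b\sqrt\kappa$. For the band of width $b$, the error $c\min\{1,(b\sqrt\kappa/n)^{1/2}\}$ is unavoidable on $\mathcal V\cap\mathcal E$.*

By (a), the leading term of $n_\varepsilon$ as $\varepsilon\to0$ is locally optimal up to the factor $\ell$, for every pattern and at every matrix. By (b) and (c), both sample sizes in Corollary 6 are optimal up to the same factor. The last sentence of (b) shows that strong signals do not improve the rate $k\kappa$.

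**Theorem 8.** *Let $k\ge5$, $\kappa\ge\kappa_0$ and $d\ge(k\kappa)^4$. On the class of all matrices in $\mathcal E$ with at most $k$ nonzero entries per row, the error*
$$c\min\Big\{1,\ k\kappa\sqrt{\frac{\log d}{n}}\Big\}$$
*is unavoidable. Conversely, an error of this order is attained with probability at least $1-1/d$.*

For fixed $\kappa$, this is the rate of Cai and Zhou [3]. Our proof follows their idea of combining Assouad's method with mixtures. The new point is that the whole factor $\kappa$ is necessary.

## V. Comparison with Least Squares

We compare the methods analytically. When the pattern consists of disjoint full blocks, the masked SCM is the blockwise SCM. For Gaussian data, the law of its relative error does not depend on $\Sigma^*$. Every other pattern behaves differently, including two groups that share a single variable.

**Proposition 9.** *Suppose that $\mathcal S$ is not a union of disjoint full blocks. Let $\kappa\ge12$, and normalize $\beta=6$. There is $\Sigma^*\in\mathcal V\cap\mathcal E$, whose nonzero entries all have modulus at least one, such that for Gaussian data, every $n\ge2$ and every fixed $\tau\ge0$,*
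$$\mathbb P\big(\mathcal L(\Sigma^{\rm LS},\Sigma^*)\le1/4\big)\le18\sqrt n/\kappa.$$
*If $p_\lambda$ is constant on $[1/3,\infty)$, the same bound holds for the probability that (1) has a local minimizer with the support of $\Sigma^*$ and relative error at most $1/4$.*

For a $3\times3$ tridiagonal matrix, least squares thus needs at least of order $\kappa^2$ samples. By Theorems 4 and 5(c), Algorithm 1 needs $O(\log\kappa\,\log\log\kappa)$. Table I summarizes the high-dimensional case.

**TABLE I.** Worst-case sample size for a small constant relative error, for Gaussian data and large $d$. Logarithmic factors are omitted. The earlier bounds are spectral norm bounds divided by $\alpha$.

| Information on the pattern | Earlier upper bound | Optimal order |
|---|---|---|
| Known disjoint full blocks | $k$ | $k$ (classical) |
| Known band | $b\kappa^2$ [4], [5] | $b\sqrt\kappa$ |
| Known, or Assumption 3 holds | $k\kappa^2$ [4], [5] | $k\kappa$ |
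| Unknown | $k^2\kappa^2$ [2] | $k^2\kappa^2$ |

## VI. Conclusions

We have determined how the sample complexity of sparse covariance estimation in relative error depends on the condition number. The exponent is $1/2$ for a band, $1$ for a general known or detectable pattern, and $2$ for an unknown pattern. Multistage reweighting attains the first two exponents, and the least squares oracle attains neither. For known patterns, a logarithmic gap remains between the upper and lower bounds. The constants in Algorithm 1 have not been optimized.

## References

[1] P. J. Bickel and E. Levina, "Regularized estimation of large covariance matrices," *Ann. Statist.*, vol. 36, no. 1, 2008.

[2] P. J. Bickel and E. Levina, "Covariance regularization by thresholding," *Ann. Statist.*, vol. 36, no. 6, 2008.

[3] T. T. Cai and H. H. Zhou, "Optimal rates of convergence for sparse covariance matrix estimation," *Ann. Statist.*, vol. 40, no. 5, 2012.

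[4] E. Levina and R. Vershynin, "Partial estimation of covariance matrices," *Probab. Theory Relat. Fields*, vol. 153, 2012.

[5] R. Y. Chen, A. Gittens, and J. A. Tropp, "The masked sample covariance estimator: An analysis using matrix concentration inequalities," *Inf. Inference*, vol. 1, no. 1, 2012.

[6] L. Xue, S. Ma, and H. Zou, "Positive-definite $\ell_1$-penalized estimation of large covariance matrices," *J. Am. Stat. Assoc.*, vol. 107, no. 500, 2012.

[7] Q. Wei and Z. Zhao, "Large covariance matrix estimation with oracle statistical rate via majorization-minimization," *IEEE Trans. Signal Process.*, 2023.

[8] E. Devijver and M. Gallopin, "Block-diagonal covariance selection for high-dimensional Gaussian graphical models," *J. Am. Stat. Assoc.*, vol. 113, 2018.

[9] B. Broto, F. Bachoc, L. Clouvel, and J.-M. Martinez, "Block-diagonal covariance estimation and application to the Shapley effects in sensitivity analysis," arXiv:1907.12780.

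[10] S. Zou and Z. Zhao, "Large covariance matrix estimation for groups of highly correlated variables via nonconvex optimization."

[11] J. Fan and W. Wang, "Asymptotics of empirical eigen-structure for ultra-high dimensional spiked covariance model," arXiv:1502.04733.

[12] T. W. Anderson, "Asymptotically efficient estimation of covariance matrices with linear structure," *Ann. Statist.*, vol. 1, no. 1, 1973.

[13] S. Chaudhuri, M. Drton, and T. S. Richardson, "Estimation of a covariance matrix with zeros," *Biometrika*, vol. 94, no. 1, 2007.

[14] P. Zwiernik, C. Uhler, and D. Richards, "Maximum likelihood estimation for linear Gaussian covariance models," *J. R. Stat. Soc. B*, vol. 79, no. 4, 2017.

[15] S. Misra, M. Vuffray, and A. Y. Lokhov, "Information theoretic optimal learning of Gaussian graphical models," in *Proc. COLT*, 2020.

[16] J. Kelner, F. Koehler, R. Meka, and A. Moitra, "Learning some popular Gaussian graphical models without condition number bounds," in *Proc. NeurIPS*, 2020.

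[17] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford, "Single pass spectral sparsification in dynamic streams," *SIAM J. Comput.*, vol. 46, no. 1, 2017.

[18] G. Kamath, J. Li, V. Singhal, and J. Ullman, "Privately learning high-dimensional distributions," in *Proc. COLT*, 2019.

[19] S. Minsker, "Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries," *Ann. Statist.*, vol. 46, no. 6A, 2018.

[20] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[21] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, 2008.

[22] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, 1984.

## Appendix

We first recall known facts, then prove four technical lemmas, and finally prove the results of Sections IV and V.

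### A. Auxiliary Lemmas

**Lemma 10** ([19]). *Let $Y_1,\dots,Y_m$ be i.i.d. symmetric $d\times d$ matrices with $\|\mathbb EY_1^2\|\le\sigma^2$. For $z>0$ and $\theta=z/\sigma^2$,*
$$\mathbb P\Big(\Big\|\frac1{m\theta}\sum_i\psi(\theta Y_i)-\mathbb EY_1\Big\|\ge z\Big)\le2d\,e^{-mz^2/(2\sigma^2)}.$$

**Lemma 11** ([20]). *Let $A_r$ be symmetric $d\times d$ matrices with $\|\sum_rA_r^2\|\le\nu$, and let $\omega_r$ be independent uniform signs. Then $\mathbb P(\|\sum_r\omega_rA_r\|\ge z)\le2d\,e^{-z^2/(2\nu)}$ for $z>0$.*

**Lemma 12.** *Let $f_H$ be the joint density of $n$ samples from $N(0,I+H)$. If $\|H\|,\|H'\|\le1/2$, then*
$$\mathrm{TV}(f_H,f_{H'})\le\sqrt n\,\|H-H'\|_F,\qquad\int\frac{f_Hf_{H'}}{f_0}=\det(I-HH')^{-n/2}.$$

*Proof:* Put $\Delta=H-H'$. The two Kullback–Leibler divergences add up to
$$\tfrac n2\mathrm{tr}[(I+H)^{-1}\Delta(I+H')^{-1}\Delta]\le2n\|\Delta\|_F^2,$$
so Pinsker's inequality gives the first claim. The second is a Gaussian integral, simplified by the identity
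$$(I+H)\big[(I+H)^{-1}+(I+H')^{-1}-I\big](I+H')=I-HH'.\qquad\blacksquare$$

### B. Technical Lemmas

**Lemma 13** (Stability). *If $0\prec c_1W\preceq W'\preceq c_2W$, then $\|E\|_W\le c_2\|E\|_{W'}$ for all $E$, and $\nu(W')\le(c_2/c_1)^2\nu(W)$.*

*Proof:* The first claim follows from $\|W^{-1/2}(W')^{1/2}\|^2\le c_2$.

For a nonnegative quadratic form $Q$ on $\mathcal V$, let $\mathrm{tr}_W(Q)$ be the sum of its values on a $\|\cdot\|_W$-orthonormal basis. Using a basis that is orthogonal for both norms, we obtain $\mathrm{tr}_{W'}(Q)\le c_2^2\,\mathrm{tr}_W(Q)$. Substituting $v=W^{1/2}u$ in (3) gives
$$\nu(W)=\max_{u\ne0}\frac{\mathrm{tr}_W(Q_{W,u})}{u^\top Wu},\qquad Q_{W,u}(E)=u^\top EW^{-1}Eu.$$
The second claim follows because $Q_{W',u}\le Q_{W,u}/c_1$ and $u^\top W'u\ge c_1u^\top Wu$. ∎

**Lemma 14** (Localization). *Let $u=\sum_tu^{(t)}$ be a finite sum of vectors. Let $\mathcal N_t$ be the set of $i$ such that $(i,j)\in\mathcal S$ for some $j$ in the support of $u^{(t)}$. Let $P_t$ be the orthogonal projection onto $\mathrm{span}\{W^{-1/2}e_i:i\in\mathcal N_t\}$. Then every orthonormal basis $(A_r)$ of $\mathcal V_W$ satisfies*
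$$\sum_r\|A_rW^{1/2}u\|^2\le\sum_{t,t'}\mathrm{tr}(P_tP_{t'})\,\langle u^{(t)},Wu^{(t')}\rangle.\tag{6}$$

*Proof:* Put $v_t=W^{1/2}u^{(t)}$, and define $\mathcal R(A)=\sum_tP_tAv_t$ for all $A\in\mathbb R^{d\times d}$.

If $A=W^{-1/2}EW^{-1/2}$ with $E\in\mathcal V$, then $Av_t=W^{-1/2}Eu^{(t)}$. This vector lies in the range of $P_t$, because $Eu^{(t)}$ is supported on $\mathcal N_t$. Hence $\mathcal R(A)=AW^{1/2}u$ on $\mathcal V_W$.

The left side of (6) is therefore at most the squared Hilbert–Schmidt norm of $\mathcal R$, which equals
$$\sum_{i,j}\|\mathcal R(e_ie_j^\top)\|^2=\sum_{t,t'}\mathrm{tr}(P_tP_{t'})\langle v_t,v_{t'}\rangle.\qquad\blacksquare$$

**Lemma 15** (A form of Assouad's lemma). *Let $\Sigma_0\in\mathcal V$ be positive definite, and let $A_1,\dots,A_N\in\mathcal V_{\Sigma_0}$ be orthonormal. Let $v$ be a unit vector such that the vectors $A_rv$ are pairwise orthogonal, and put $\mu=\sum_r\|A_rv\|^2$. For $0<a\le1/(4\sqrt n)$ and $\omega\in\{\pm1\}^N$, define*
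$$H_\omega=a\sum_r\omega_rA_r,\qquad\Sigma_\omega=\Sigma_0^{1/2}(I+H_\omega)\Sigma_0^{1/2}\in\mathcal V.$$
*If $\Omega=\{\omega:\|H_\omega\|\le1/2\}$ contains at least $7/8$ of all sign vectors, then the error $a\sqrt\mu/6$ is unavoidable on $\{\Sigma_\omega:\omega\in\Omega\}$.*

*Proof:* Given an estimator, let $\widehat H=\Sigma_0^{-1/2}\widehat\Sigma\Sigma_0^{-1/2}-I$. Let $\widehat\omega_r$ be the sign of $\langle\widehat Hv,A_rv\rangle$, with ties broken arbitrarily, and set
$$Z=\sum_r\|A_rv\|^2\mathbf 1\{\widehat\omega_r\ne\omega_r\}\in[0,\mu].$$
For $\omega\in\Omega$, orthogonality gives
$$a\sqrt Z\le\|(\widehat H-H_\omega)v\|\le\tfrac32\mathcal L(\widehat\Sigma,\Sigma_\omega).$$

Fix $r$. For at least $3/4$ of all $\omega$, both $\omega$ and its flip in coordinate $r$ lie in $\Omega$. By Lemma 12, the two corresponding laws are within total variation $2a\sqrt n\le1/2$. Their probabilities of misestimating $\omega_r$ therefore add up to at least $1/2$.

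It follows that $2^{-N}\sum_{\omega\in\Omega}\mathbb E_\omega Z\ge3\mu/16$, so $\mathbb E_\omega Z\ge3\mu/16$ for some $\omega\in\Omega$. Since $Z\le\mu$, we obtain $\mathbb P_\omega(Z\ge\mu/16)\ge1/8$. ∎

**Lemma 16** (A nearly collinear group). *Let $L$ be the Laplacian of a connected graph with $q$ vertices and degrees at most three. Suppose that $R\ge1$ and that the pseudoinverse satisfies $(L^+)_{jj}\le R$ for all $j$. Then $\Gamma=L+I/(qR)$ satisfies*
$$\tfrac1{qR}I\preceq\Gamma\preceq7I,\qquad\mathbf 1^\top\Gamma\mathbf 1=1/R,\qquad(\Gamma^{-1})_{jj}\le2R.$$
*For a path, one can take $R=q$. For every even $q\ge4$, there is a cubic graph for which $R=R_0$, an absolute constant.*

*Proof:* The displayed claims follow from $\|L\|\le6$, $L\mathbf 1=0$ and $\Gamma^{-1}\preceq L^++R\mathbf 1\mathbf 1^\top$.

Next, $(L^+)_{jj}$ is the maximum of $z_j^2/(z^\top Lz)$ over nonzero $z\perp\mathbf 1$. For such $z$, some $i$ has $z_iz_j\le0$. On a path, the Cauchy–Schwarz inequality then gives $z_j^2\le(z_j-z_i)^2\le q\,z^\top Lz$.

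By [21], for all large even $q$ there are cubic graphs whose second Laplacian eigenvalue exceeds a positive absolute constant. For the finitely many remaining $q$, take any connected cubic graph. ∎

### C. Proof of Theorem 4

*Proof:* Let $\Sigma_t=\Sigma^*+\tau_tI$. Since $\tau_T\le\alpha$, we have $\Sigma_t\preceq\Sigma_{t-1}\preceq2\Sigma_t$ for $1\le t\le T+1$. Let $\mathcal G$ be the event that all stages are completed and
$$(1-\varepsilon_t)W_t\preceq\Sigma_t\preceq(1+\varepsilon_t)W_t\tag{7}$$
for every $t$. Relation (7) holds at $t=0$, because $\beta I\preceq\Sigma_0\preceq2\beta I$.

Condition on the samples used before stage $t$, and suppose that (7) has held so far. With $W=W_{t-1}$,
$$\tfrac13W\preceq\Sigma_t\preceq\tfrac43W.\tag{8}$$
Lemma 13 gives $\nu(W)\le16\nu(\Sigma_t)$. The same bound held at the earlier stages, so $n_1+\dots+n_t\le n_\varepsilon$ when $C_0$ is large enough. The new batch is therefore available. It is conditionally i.i.d., because its size depends only on earlier samples.

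Put $y=W^{-1/2}x$ and $M=\mathbb Eyy^\top$. Then $M\in\mathcal V_W$ and $\|M\|\le4/3$. The matrix
$$Y=\Pi_W(yy^\top)=\sum_r(y^\top A_ry)A_r$$
has mean $M$. By Assumption 2,
$$\mathrm{Var}(y^\top Ay)\le\gamma\|M\|^2\|A\|_F^2\quad\text{for all symmetric }A.\tag{9}$$
Hence the covariance matrix $\Xi$ of the coefficients $(y^\top A_ry)_r$ has norm at most $\gamma\|M\|^2$. For every unit vector $v$,
$$v^\top\mathbb E(Y-M)^2v=\sum_{r,r'}\Xi_{rr'}\langle A_rv,A_{r'}v\rangle\le\gamma\|M\|^2\nu(W).$$
Thus $\|\mathbb EY^2\|\le\frac{16}9(1+\gamma\nu(W))\le3\gamma\nu(W)$.

Apply Lemma 10 with $\sigma^2=3\gamma\nu(W)$ and $z=\varepsilon_t/4$. With conditional probability at least $1-2de^{-\ell}=1-\delta/(T+1)$,
$$\pm(W_t-\Sigma_t)\preceq\tfrac{\varepsilon_t}4W\preceq\tfrac{3\varepsilon_t}4\Sigma_t,$$
where the last step uses (8). Since $\varepsilon_t\le1/3$, this implies (7) at stage $t$. A union bound gives $\mathbb P(\mathcal G)\ge1-\delta$.

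Now let $W=W_{T+1}$. On $\mathcal G$, the matrix $\Sigma^*$ is feasible for (2), so
$$\pm(\widehat\Sigma-\Sigma^*)\preceq2\varepsilon W\preceq3\varepsilon\Sigma^*.$$

For (5), note that $\widehat\Sigma$ is obtained by projecting $S'$ in the norm $\|\cdot\|_W$, first onto $\mathcal V$ and then onto the convex feasible set. The second projection does not increase the distance to $\Sigma^*$. Therefore
$$\|\widehat\Sigma-\Sigma^*\|_W\le\big\|\Pi_W\big(W^{-1/2}(S'-\Sigma^*)W^{-1/2}\big)\big\|_F.$$
Given the pilot samples, $S'$ averages at least $n-n_\varepsilon$ independent terms. By (9), now with $\|M\|\le1+\varepsilon$, the right side has conditional second moment at most $\gamma(1+\varepsilon)^2D/(n-n_\varepsilon)$. Finally, Lemma 13 gives $\|\cdot\|_{\Sigma^*}\le\|\cdot\|_W/(1-\varepsilon)$. ∎

### D. Proof of Theorem 5

*Proof:* For (a) and (b), fix $u$ with $u^\top Wu=1$. Then $\|W\|\|u\|^2\le\mathrm{cond}(W)$, and it suffices to bound the right side of (6).

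(a) Take $u^{(t)}=u_te_t$ for $t=1,\dots,d$. The matrix $G_{tt'}=\mathrm{tr}(P_tP_{t'})$ is a Gram matrix, and its diagonal entries are at most $k$. By the Schur product theorem, the entrywise product $(\|W\|I-W)\odot G$ is positive semidefinite. Hence the right side of (6) satisfies
$$u^\top(W\odot G)u\le k\|W\|\|u\|^2\le k\,\mathrm{cond}(W).$$

(b) We use a partition of unity, as in the IMS localization of Schrödinger operators. Its scale is the decay length of $W^{-1}$ found in [22].

Split the coordinates into consecutive blocks of length $b$, the last possibly shorter, and write $u_{[p]}$ for the $p$-th block of $u$. Then $W$ is block tridiagonal, and its Cholesky factorization $W=B^\top B$ has $B$ block upper bidiagonal. Let $h=\lceil\sqrt{\mathrm{cond}(W)}\rceil$, and for integers $t$ define
$$\chi_t(p)=\max\{0,\,1-|p/h-t|\},\qquad u^{(t)}_{[p]}=\chi_t(p)u_{[p]}.$$
For every $p$,
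$$\sum_t\chi_t(p)=1,\qquad\sum_t\chi_t(p)^2\le1,\qquad\sum_t\big(\chi_t(p+1)-\chi_t(p)\big)^2=\frac2{h^2}.$$
Moreover,
$$(Bu^{(t)})_{[p]}=\chi_t(p)(Bu)_{[p]}+\big(\chi_t(p+1)-\chi_t(p)\big)B_{p,p+1}u_{[p+1]},$$
where the second term is absent for the last block. Since $\|B_{p,p+1}\|^2\le\|W\|$, it follows that
$$\sum_t\langle u^{(t)},Wu^{(t)}\rangle\le2\|Bu\|^2+\frac4{h^2}\|W\|\|u\|^2\le6.$$

If $|t-t'|\ge2$, a whole block separates the supports of $u^{(t)}$ and $u^{(t')}$, so $\langle u^{(t)},Wu^{(t')}\rangle=0$. Each $\mathcal N_t$ meets at most $2h+1$ blocks, so $0\le\mathrm{tr}(P_tP_{t'})\le(2h+1)b$. By the Cauchy–Schwarz inequality, the right side of (6) is at most
$$3\cdot6\cdot(2h+1)b\le90\,b\sqrt{\mathrm{cond}(W)}.$$

(c) Every matrix in $\mathcal V_W$ is block diagonal along the connected components. For an orthonormal basis of all symmetric $m\times m$ matrices, the squares add up to $\frac{m+1}2I$. Enlarging the space can only increase the sum in (3), so $\nu(W)\le(g+1)/2$.

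Conversely, let $L$ be the Laplacian of a spanning tree of a largest component. Take $W=L+\eta I$ on that component and the identity elsewhere. Let $v$ be the normalized indicator of the component. As $\eta\to0$, for each vertex $j$ of the component and each tree edge $f=\{i,j\}$,
$$\sqrt{\eta g}\,W^{-1/2}e_j\to v,\qquad W^{-1/2}(e_i-e_j)\to w_f:=(L^+)^{1/2}(e_i-e_j).$$
The $g-1$ vectors $w_f$ are orthogonal to $v$. They are orthonormal, because $\sum_fw_fw_f^\top$ is a projection of rank $g-1$.

Both $e_je_j^\top$ and $(e_i-e_j)e_j^\top+e_j(e_i-e_j)^\top$ belong to $\mathcal V$. Hence $\mathcal V_W$ contains matrices that converge to the orthonormal family
$$vv^\top,\qquad(w_fv^\top+vw_f^\top)/\sqrt2.$$
Gram–Schmidt orthonormalization does not change these limits. Evaluating (3) at $v$ gives $\liminf_{\eta\to0}\nu(W)\ge1+(g-1)/2$. ∎

### E. Proof of Corollary 6

*Proof:* We have $\mathrm{cond}(\Sigma^*)\le\kappa$, $\ \mathrm{cond}(\Sigma^*+\tau_tI)\le2^{t+1}$ for $t\le T$, and $2^T<2\kappa$. Theorem 5 and a geometric sum give $n_\varepsilon\le C\gamma\ell k\kappa/\varepsilon^2$ in general, and $n_\varepsilon\le C\gamma\ell b\sqrt\kappa/\varepsilon^2$ for a band. We may thus assume that $n\ge2n_\varepsilon$, and the first claims follow from Theorem 4 and $d\le s$.

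Under Assumption 3, the estimated pattern equals $\mathcal S$ on the event in (4). On that event the two runs of the algorithm coincide, so it suffices to intersect it with $\mathcal G$. ∎

### F. Proof of Theorem 7

*Proof:* (a) Let $v$ attain the maximum in (3) for $W=\Sigma_0$. Let $(A_r)$ be an orthonormal basis of right singular vectors of the linear map $A\mapsto Av$ on $\mathcal V_{\Sigma_0}$. Then the vectors $A_rv$ are orthogonal, and $\mu=\nu(\Sigma_0)$. For $a=1/(4\sqrt n)$, Lemma 11 gives
$$\mathbb P(\|H_\omega\|>1/2)\le2d\,e^{-2n/\nu(\Sigma_0)}\le1/8.$$
Lemma 15 proves the claim.

*Common construction for (b) and (c).* Take $\Gamma$ from Lemma 16 on $q$ *core* coordinates, and let $\Sigma_0=\Gamma\oplus I$. Assign to each core coordinate $m$ other coordinates of its own, called its *leaves*. Suppose that the pattern contains the core graph and joins each core coordinate to its leaves.

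For a leaf $l$ of $j$, put
$$w_j=\frac{\Gamma^{-1/2}e_j}{\sqrt{(\Gamma^{-1})_{jj}}},\qquad A_l=\frac{w_je_l^\top+e_lw_j^\top}{\sqrt2}\in\mathcal V_{\Sigma_0}.$$
These $N=qm$ matrices are orthonormal. The vector $v=\sqrt R\,\Gamma^{1/2}\mathbf 1$ has unit norm, and
$$A_lv=\sqrt{\frac{R}{2(\Gamma^{-1})_{jj}}}\;e_l.$$
The vectors $A_lv$ are thus orthogonal, and $\mu\ge N/4$.

Take $a=\min\{1/(4\sqrt n),\,1/(2\sqrt N)\}$. Then $\|H_\omega\|_F\le1/2$ for all $\omega$. By Lemma 15, the error
$$c\min\{1,\sqrt{qm/n}\}\tag{10}$$
is unavoidable on the family $(\Sigma_\omega)$. All eigenvalues of this family lie in $[1/(2qR),\,21/2]$.

(b) Set $\kappa_0=1344R_0$. Use a cubic graph, let $m=k-4$, and let $q\ge4$ be the largest even integer with $336qR_0\le\kappa$. The pattern consisting of the diagonal, the core edges and the leaf edges has at most $k$ entries per row, and $qm\ge ck\kappa$.

To make the entries large, replace each core variable $x_j$ by $x_j+m^{-1/2}\sum_lx_l$, where $l$ runs over its leaves. This linear map and its inverse have norm at most two. The eigenvalues therefore move into $[1/(8qR_0),\,42]$, and (10) is unchanged.

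The map preserves the pattern and the off-diagonal core entries. Before the map, a core–leaf entry has modulus
$$\frac{a}{\sqrt{2(\Gamma^{-1})_{jj}}}\le\sqrt2\,a\le\frac1{2\sqrt m},$$
because $(\Gamma^{-1})_{jj}\ge1/\Gamma_{jj}\ge1/4$. The map adds $m^{-1/2}$ to this entry, and all diagonal entries remain at least one. Hence every entry on the pattern has modulus at least $1/(2\sqrt k)$. Multiplying by $\beta/42$ places the family in $\mathcal E$.

(c) Use a path with $q=R=\lfloor\sqrt{\kappa/21}\rfloor$, and let $m=b-1$. Place the core at positions $1,b+1,2b+1,\dots$, with each core coordinate followed by its leaves. The family lies in the band, and $qm\ge cb\sqrt\kappa$. Since $21q^2\le\kappa$, a common rescaling places it in $\mathcal E$. ∎

### G. Proof of Theorem 8

*Proof:* *Upper bound.* Take $\delta=1/d$, so that $\ell\le C\log d$. On the event in (4), hard thresholding at $\lambda$ keeps all true zeros and changes every other entry of $\Sigma^*$ by at most $2\lambda$. Its relative error is at most $2k\lambda/\alpha\le Ck\kappa\sqrt{\log d/n}$. If this exceeds one, or if $n<\ell$, use $\alpha I$, whose relative error is at most one.

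*Construction for the lower bound.* Take $q$, $m=k-4$, $R=R_0$ and $\Gamma$ as in the proof of Theorem 7(b). Put $K=qm\ge ck\kappa$ and $p=\lfloor d/(3q)\rfloor$. Then
$$p\ge d/\kappa\ge d^{3/4}\ge K^3.$$
Let $\Sigma_0$ be the direct sum of $p$ *left* copies of $\Gamma$, $2p$ *right* copies, and an identity matrix.

Give each vertex of each copy $m$ slots, and let $\pi$ be a uniformly random injection from the left slots to the right slots. For a left slot $f$, let $i(f)$ be its vertex and $j(f)$ the vertex of $\pi(f)$. For a set $F$ of left slots, define
$$\Sigma_{F,\pi}=\Sigma_0+a\sum_{f\in F}\big(e_{i(f)}e_{j(f)}^\top+e_{j(f)}e_{i(f)}^\top\big),\qquad a=\frac1R\min\Big\{\frac1{4K},\ \frac1{18}\sqrt{\frac{\log p}n}\Big\}.$$
Each row has at most $k$ nonzero entries. The perturbation has norm at most $ma\le1/(4qR)$, so
$$\tfrac34\Sigma_0\preceq\Sigma_{F,\pi}\preceq\tfrac54\Sigma_0.$$
A common rescaling therefore places all these matrices in $\mathcal E$. By Lemma 16, the inverse $\Theta=\Sigma_{F,\pi}^{-1}$ satisfies
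$$\|\Theta\|_{\max}\le3R,\qquad\|\Theta\|\le2qR.\tag{11}$$

*Adding one slot.* Let $\mathbb Q_F$ be the law of the data, averaged over $\pi$. We claim that, for $f\notin F$,
$$\mathrm{TV}(\mathbb Q_F,\mathbb Q_{F\cup\{f\}})\le\tfrac12p^{-1/3}.\tag{12}$$
By convexity, we may condition on the values of $\pi$ at all slots other than $f$. This fixes $\Sigma=\Sigma_{F,\pi}$. At least $pqm$ right slots remain free, so the conditional law $\rho$ of $j(f)$ has all its masses at most $1/(pq)$.

Write $i=i(f)$ and $H_j=a\Sigma^{-1/2}(e_ie_j^\top+e_je_i^\top)\Sigma^{-1/2}$. Then $\|H_j\|\le6Ra\le3/8$. For independent $j,j'\sim\rho$, put
$$z=\mathrm{tr}(H_jH_{j'})=2a^2(\Theta_{ii}\Theta_{jj'}+\Theta_{ij}\Theta_{ij'}),\qquad|z|\le36R^2a^2\le\tfrac12.$$
Since $H_j$ has rank two, Sylvester's determinant identity gives
$$\det(I-H_jH_{j'})=1-z+a^4(\Theta_{ii}\Theta_{jj'}-\Theta_{ij}\Theta_{ij'})^2\ge1-z.$$
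By Lemma 12, the $\chi^2$-divergence of the conditional mixture from $N(0,\Sigma)^{\otimes n}$ satisfies
$$1+\chi^2\le\mathbb E(1-z)^{-n/2}\le\mathbb E\,e^{n(z+z^2)/2}.$$

By (11), $\rho^\top\Theta\rho\le2R/p$. Also, for every fixed index $l$,
$$\mathbb E\,\Theta_{lj'}^2\le\frac{(\Theta^2)_{ll}}{pq}\le\frac{\|\Theta\|\Theta_{ll}}{pq}\le\frac{6R^2}p.$$
Together with the Cauchy–Schwarz inequality, these bounds give
$$\mathbb Ez\le4a^2\Theta_{ii}\,\rho^\top\Theta\rho\le\frac{24R^2a^2}p,\qquad\mathbb Ez^2\le\frac{864R^4a^4}p.$$
Let $h=36R^2na^2\le(\log p)/9$. Then $n\mathbb Ez\le h/p$ and $n^2\mathbb Ez^2\le h^2/p$. The variable $w=n(z+z^2)/2$ satisfies $|w|\le n|z|\le h$, so $e^w\le1+w+w^2e^h$. Hence
$$\chi^2\le\frac{h+2h^2e^h}p\le\frac{e^{3h}}p\le p^{-2/3}.$$
Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, this proves (12).

*Switching whole copies.* For $\omega\in\{0,1\}^p$, let $F(\omega)$ consist of all slots of the left copies $r$ with $\omega_r=1$. Changing one coordinate of $\omega$ adds or removes $K$ slots. By (12), this changes the law of the data by at most $Kp^{-1/3}/2\le1/2$ in total variation.

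For uniform $\omega$, every estimator $\widehat\omega$ therefore makes at least $p/4$ errors in expectation. Consequently, it makes at least $p/8$ errors with probability at least $1/8$.

Let $u_r$ be $\sqrt R$ times the indicator of the $r$-th left copy. Let $\bar u$ be $\sqrt{R/(2p)}$ times the indicator of all right vertices. For $\Sigma=\Sigma_{F(\omega),\pi}$,
$$u_r^\top\Sigma u_{r'}=\mathbf 1\{r=r'\},\qquad\bar u^\top\Sigma\bar u=1,\qquad u_r^\top\Sigma\bar u=\omega_r\zeta,\quad\text{where }\zeta=\frac{RKa}{\sqrt{2p}}.$$
Given $\widehat\Sigma$, set $\widehat\omega_r=\mathbf 1\{u_r^\top\widehat\Sigma\bar u>\zeta/2\}$. By Bessel's inequality,
$$\mathcal L(\widehat\Sigma,\Sigma)^2\ge\sum_r\big(u_r^\top(\widehat\Sigma-\Sigma)\bar u\big)^2\ge\frac{\zeta^2}4\,\big|\{r:\widehat\omega_r\ne\omega_r\}\big|.$$
Thus, for some $(\omega,\pi)$, with probability at least $1/8$,
$$\mathcal L(\widehat\Sigma,\Sigma)\ge\frac{RKa}8\ge c\min\Big\{1,\ k\kappa\sqrt{\frac{\log d}n}\Big\}.\qquad\blacksquare$$

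### H. Proof of Proposition 9

*Proof:* Some connected component of the pattern is not complete. After relabeling, we may therefore assume that $(1,2),(2,3)\in\mathcal S$ and $(1,3)\notin\mathcal S$. Put $\eta=12/\kappa\le1$, so that $\alpha=\eta/2$, and take
$$\Sigma^*=\begin{pmatrix}1+\eta&-1&0\\-1&2+\eta&-1\\0&-1&1+\eta\end{pmatrix}\oplus I.$$
Its eigenvalues lie in $[\eta,4]$. Any matrix $\widetilde\Sigma$ with $\mathcal L(\widetilde\Sigma,\Sigma^*)\le1/4$ lies in the interior of $\mathcal E$, and satisfies
$$|\widetilde\Sigma_{12}|,\ |\widetilde\Sigma_{23}|\ge1-\sqrt6/4>1/3.$$

Suppose that such a matrix is $\Sigma^{\rm LS}$, or a local minimizer of (1) with the correct support. Then $\widetilde\Sigma_{13}=0$, and the first-order conditions give
$$\widetilde\Sigma_{ii}=S_{ii}-\tau,\qquad\widetilde\Sigma_{12}=S_{12},\qquad\widetilde\Sigma_{23}=S_{23}.$$
With $u=e_1+e_2+e_3$ and $B=uu^\top-e_1e_3^\top-e_3e_1^\top$, this means that
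$$u^\top\widetilde\Sigma u=\mathrm{tr}(BS)-3\tau.$$
Since $u^\top\Sigma^*u=3\eta$, the variable $\mathrm{tr}(BS)$ must lie in a fixed interval of length $3\eta/2=18/\kappa$.

On the other hand, $\mathrm{tr}(BS)$ has the law of $\sum_i\mu_iZ_i/n$. Here the $Z_i$ are independent $\chi^2_n$ variables, and the $\mu_i$ are the eigenvalues of $(\Sigma^*)^{1/2}B(\Sigma^*)^{1/2}$. Without the positive semidefinite term $uu^\top$, the nonzero eigenvalues would be $\pm(1+\eta)$. Hence $\max_i\mu_i\ge1$.

For $n\ge2$, the $\chi_n^2$ density is at most $1/\sqrt n$. The density of $\mathrm{tr}(BS)$ is therefore at most $\sqrt n$, and the interval has probability at most $18\sqrt n/\kappa$. ∎
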